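\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eb}{\mathbb{E}_{\rm b}}
\newcommand{\Es}{\mathbb{E}_{\rm s}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Move}{Move}
\DeclareMathOperator{\Step}{Step}
\allowdisplaybreaks

\title{Bandit Convex Optimization for Predictable Sequences, with Long Term Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Online Convex Optimization (OCO) with full information, the regret on a predictable sequence scales with the square root of the cumulative squared prediction error. We prove such a guarantee under one-point bandit feedback, for arbitrary bounded convex costs on any convex body in $\mathbb{R}^d$. Against an oblivious adversary, a single algorithm has expected regret $\tO(d^{3/2}\,\E\sqrt{\min\{E_T,V_T\}}+d^3)$. Here $E_T$ is the squared error of an arbitrary predictor at the points played. The quantity $V_T$ is the squared error of a fixed linear forecast of each cost function from its predecessors, for example $\sum_t\norm{f_t-f_{t-1}}_\infty^2$. The bound in $V_T$ needs no predictor, although the earlier functions are never revealed. Neither quantity has to be known. The same algorithm keeps the expected cumulative violation of unknown, time varying constraints at $\tO(d^3)$, again from bandit feedback. Its regret is never worse, up to logarithms, than the best known rate $\tO(d^{3/2}\sqrt T)$, and it is polylogarithmic in $T$ when either error is bounded.
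\end{abstract}

\section{Introduction}

An online learner commits to a decision, pays for it, and uses what it observes to decide better next time. Often it observes very little. A seller sees the revenue only at the prices posted, and a controller sees only the cost of the setting it tried. This is {\it one-point bandit feedback}. Such environments are seldom arbitrary: demand drifts or repeats, and a rough model of the plant may be at hand. They also carry constraints, which the learner may discover only by violating them.

Online Convex Optimization (OCO) handles predictability well when each cost function is revealed in full. The regret then scales with the square root of the cumulative squared prediction error \cite{chiang12,rakhlin}. Muthirayan, Yuan and Khargonekar \cite{source} brought this idea to {\it OCO with long term constraints}. They asked whether regret and violation can be reduced together, and they anticipated an extension to bandit feedback. Behind that extension lies a question which is open even without constraints. Can a learner who sees one value of a general convex function per round have regret governed by the prediction error instead of the horizon? We show that it can, and that it can keep the violation polylogarithmic at the same time.

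\subsection{Contribution}

We give an algorithm whose regret $R_T$ and cumulative violation $C_T$ satisfy
\[
\E R_T=\tO\Big(d^{3/2}\,\E\sqrt{\min\{E_T,V_T\}}+d^3\Big),\qquad \E C_T=\tO(d^3).
\]
The quantities $E_T$ and $V_T$, defined in \eqref{eq:errors}, measure how well the costs are predicted by an oracle and by their own past. Costs and constraints need only be convex and bounded. {\it To our knowledge, these are the first regret bounds in terms of the prediction error, or of the squared path length, for general convex costs under one-point feedback, with or without constraints.} With the predictor of \cite{source}, we keep their regret exponent and reduce their violation from $T^{(1+a)/4}$ to a polylogarithm in fixed dimension.

The proof has three parts. A second-order update makes the price of bandit feedback proportional to the squared difference in cost between two random candidates. Leaning towards the candidate with the better forecast earns this price back, so that only the forecast error remains. Finally, a doubling scheme tunes the algorithm and controls the violation.

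\subsection{Related Works}

Long term constraints were studied in \cite{mahdavi,yi}. For adversarial constraints with full information, Sinha and Vaze \cite{sinha} obtained $\cO(\sqrt T)$ regret and $\tO(\sqrt T)$ violation. The violation was improved to $\cO(T^{1/3})$ for $d=2$ in \cite{bala}. Lekeufack and Jordan \cite{lekeufack} reduced both quantities when both the costs and the constraints are predicted well. We use no prediction of the constraints.

Worst-case regret under one-point feedback was developed in \cite{flaxman,kernel,lattimore,lg,fokkema}. The best known rate is $\tO(d^{3/2}\sqrt T)$ \cite{bakhtiari}; see also \cite{he} and the references there. Rajaraman and Han \cite{rajaraman} proved a lower bound of $\Omega(d^{4/3}\sqrt T)$. We claim no novelty for the worst-case rate.

For {\it linear} bandits, bounds in terms of variance or prediction error appear in \cite{hazan,rakhlin,ito}. Bubeck, Li, Luo and Wei \cite{path} bounded the regret of multi-armed and linear bandits by the square root of the sum of the {\it unsquared} increments. They asked about squared increments against an oblivious adversary. We recall a recent preprint of M.~Zhang that settles the multi-armed case, and we make no claim about that model. For convex costs, Yang and Mohri \cite{yang} used optimism to improve worst-case rates. Bounds in terms of gradient variation or gradient prediction error use two queries per round and smoothness \cite{chiang13,yu,wang}.

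Two negative results are relevant. Gradient predictions alone cannot beat $\sqrt T$ with one query \cite{wang}, so we predict function values. In contextual bandits, a bound of the order of the square root of the prediction error is impossible \cite{wei}.

We borrow several ideas. Estimation on a sphere is from \cite{flaxman}, surrogates that lie below the cost are from \cite{kernel}, and learning their curvature by Newton-type steps is from \cite{lg,fokkema}. A bias towards a recently successful action offsets the cost of learning in \cite{path}, as does the better of two probes in \cite{bhaskara}. Our schedule is a doubling form of the exponential weighting of constraints in \cite{sinha}.

\subsection{Notations}

We write $\norm{\cdot}$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, $\norm{\cdot}_{\rm op}$ for the operator norm, and $\norm{\cdot}_\infty$ for the supremum norm on the decision set. The unit ball is $\mathbb{B}$, and $\{x\}_+=\max\{x,0\}$. Logarithms are natural unless marked otherwise, and $\tO$ hides powers of $\log(dT)$.

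\section{Problem Formulation}

There are $T\ge2$ rounds. In round $t$ the learner picks $x_t\in\X\subset\mathbb{R}^d$. It pays $f_t(x_t)$ and incurs the violation $g_t^+(x_t)$, where $g_t^+(x)=\sum_{j=1}^m\{g_t^j(x)\}_+$. With $\mathcal{K}=\{x\in\X: g_t^+(x)=0\text{ for all }t\}$, the regret and the cumulative violation are
\[
R_T=\sum_{t=1}^Tf_t(x_t)-\inf_{x\in\mathcal{K}}\sum_{t=1}^Tf_t(x),\qquad C_T=\sum_{t=1}^Tg_t^+(x_t).
\]

\begin{assumption}\label{as}
(i) $\X$ is compact and convex, with nonempty interior. (ii) The functions $f_t$ and $g_t^j$ are convex, and $f_t,g_t^+$ take values in $[0,1]$. (iii) These functions are fixed before the first round and are unknown to the learner. (iv) $\mathcal{K}\neq\emptyset$. (v) The only feedback in round $t$ is the pair of numbers $f_t(x_t)$, $g_t^+(x_t)$.
\end{assumption}

We consider two kinds of predictability. First, before round $t$ an oracle may supply a measurable function $h_t:\X\to[0,1]$. It may depend on the earlier rounds and need not be convex. If there is no oracle, take $h_t=0$. Second, $f_t$ may be close to a linear combination of earlier costs. We fix a {\it forecasting rule} $\lambda=(\lambda_1,\dots,\lambda_n)\in\mathbb{R}^n$ with $\lambda_n\ne0$. The two errors are
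\begin{equation}\label{eq:errors}
E_T=\sum_{t=1}^T\big(f_t(x_t)-h_t(x_t)\big)^2,\qquad
V_T=\sum_{t=n+1}^T\Big\lVert f_t-\sum_{i=1}^n\lambda_if_{t-i}\Big\rVert_\infty^2 .
\end{equation}
For $\lambda=(1)$, $V_T$ is the squared path length. The rule $(2,-1)$ extrapolates a trend, and $(0,\dots,0,1)$ describes a period of $n$ rounds. The learner cannot evaluate these forecasts, since it has seen only one value of each earlier function.

\section{Review: OCO Algorithm with Prediction}

The algorithm of \cite{source} takes two proximal steps per round, one along the last gradient and one along the predicted gradient. Both include a penalty weighted by the accumulated violation. We quote its guarantee for comparison only.

\begin{theorem}[{\cite[Theorem 2]{source}}]\label{thm:old}
Let $f_t(x)=\ip{c_t}{x}$, and let the costs and the convex constraints be bounded, with bounded subgradients. Suppose that the constraints are known, that $c_t$ is revealed after round $t$, and that a vector $\hat c_t$ with $\norm{c_t-\hat c_t}=\cO(T^{-a/2})$ is given before it. With step size $T^{-c}$, $c\in(0,1)$, the algorithm of \cite{source} has $R_T=\cO(T^{\max\{1-a-c,c\}})$ and $C_T=\cO(T^{(1-c)/2})$.
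\end{theorem}

The best regret, $T^{(1-a)/2}$, comes with violation $T^{(1+a)/4}$. The authors trace this trade-off to the estimate $-R_T=\cO(T)$. Bandit feedback brings a further difficulty. The learner has to perturb its decisions to learn anything, and for a curved cost the perturbation has a price even in a round that is predicted perfectly.

\section{Bandit OCO Algorithm with Prediction}

By John's theorem \cite{ball}, we may change variables affinely so that $\mathbb{B}\subseteq\X\subseteq d\,\mathbb{B}$. Let $\norm{x}_\X=\inf\{c>0:x\in c\X\}$ be the gauge of $\X$.

{\bf Forecasts.} Split $\{1,\dots,3n\}$ into three consecutive {\it blocks} of length $n$. Call $q\in\mathbb{R}^{3n}$ {\it exact} if $q_t=\sum_i\lambda_iq_{t-i}$ for $n<t\le3n$. Since $\lambda_n\neq0$, any values on one block extend to a unique exact sequence. Norms on a finite-dimensional space are equivalent, so there is $H=H(\lambda)\ge1$ such that, for every block,
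\begin{align}
\max_{t\le3n}|q_t|&\le H\max_{t\in\text{block}}|q_t|&&\text{if $q$ is exact},\label{eq:H1}\\
\sum_{t\le 3n}q_t^2&\le H\sum_{n<t\le 3n}\Big(q_t-\sum_i\lambda_iq_{t-i}\Big)^2&&\text{if $q$ vanishes on the block}.\label{eq:H2}
\end{align}
For $\lambda=(1)$ one can take $H=3$.

{\bf Parameters.} Let $\varepsilon$ and $K_0$ be the absolute constants fixed in Appendix A, and let $K_1=1728K_0n^2H^3$. Set
\[
N=K_2dT,\quad L=\log N,\quad \delta=N^{-6},\quad r=8\sqrt d,\quad \rho=\frac1{125\sqrt L},\quad \kappa=\frac{3d}\rho,\quad \gamma=\frac1{K_1\kappa^2},\quad B=\frac{70dL}\gamma .
\]
Here $K_2=K_2(\lambda)\ge3$ is large enough that, for all $d$ and $T$,
\begin{equation}\label{eq:small}
80d\delta\le\varepsilon,\qquad 48Td^2\kappa\delta\le1,\qquad 4TK_0d^2\delta\le\gamma .
\end{equation}
Note that $B=\cO(d^3L^2)$.

{\bf States.} A {\it state} is a triple $\theta=(\mu,A,s)$ with $\mu,s\in\mathbb{R}^d$, $\norm s\le1/2$, and $A$ an invertible matrix. A {\it direction} is a triple $\xi=(M,v,w)$ with $M$ a symmetric matrix and $v,w\in\mathbb{R}^d$. We put $\norm\xi^2=\norm M^2+\norm v^2+\norm w^2$. For $\norm\xi\le1/4$, let $P=(I+2M)^{1/2}$ and $b=v+2Ms$, and define $\Move(\theta,\xi)=(\mu',A',s')$ by
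\begin{equation}\label{eq:move}
A'=PA,\qquad s'=P^{-1}(s+Ms+w),\qquad \mu'=\mu-(A')^{-1}(2s'-2Ps+P^{-1}b).
\end{equation}
The update $\Step(\theta,\xi)$ consists of at most two moves. The first is along $\xi+\iota$, where $\iota=(-10\sqrt d\,\delta I,0,0)$. If the resulting triple has $\norm s>1/2$, a second move is made along $\varepsilon\xi^\circ$. In terms of this new $s$ and $e=s/\norm s$,
\begin{equation}\label{eq:corr}
\xi^\circ=(M^\circ,\ e-2M^\circ s,\ -e-M^\circ s),\qquad M^\circ=-\tfrac1{16}\big(ee^\top+I/d\big).
\end{equation}

{\bf Sampling.} Let $U$ be uniform on the sphere of radius $\rho$ with probability $1/2$, and uniform in the open ball of radius $\rho$ otherwise. Define the direction
\[
k(U)=\begin{cases}\big(4d\,UU^\top/\rho^2,\ -4d\,U,\ 2d\,U/\rho^2\big),&\norm U=\rho,\\ \big(-4I,\ 4(d+2)U,\ 0\big),&\norm U<\rho.\end{cases}
\]
Then $\E k(U)=0$ and $\norm{k(U)}\le\kappa$. A state proposes the point $\tilde x(U)=\mu+A^{-1}U$. To keep the decisions in $\X$, we use the known penalty
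\[
p(x)=4T\Big\{\norm x_\X-1+\frac1{2T}\Big\}_+,\qquad \bar p=\E\,p(\tilde x(U)).
\]
It is convex and $4T$-Lipschitz. Let $\X^\circ=\{p\le1\}=(1-\frac1{4T})\X$. We set $x(U)=\tilde x(U)$ if $\tilde x(U)\in\X^\circ$, and $x(U)=0$ otherwise.

Time is divided into {\it stages} (Algorithm \ref{alg:stage}). A stage draws two candidates and obtains a forecast for each, either from the oracle or by trying them. It then favors the one that looks better. Algorithm \ref{alg:main} groups the stages into {\it epochs}, and gradually lowers the weight $\alpha$ of the costs relative to the constraints.

\begin{algorithm}[ht]
\caption{One stage, given a state $\theta$, a weight $\alpha\in(0,1]$ and a mode}\label{alg:stage}
\begin{algorithmic}[1]
\STATE While $\bar p>\delta^2$, set $\theta\leftarrow\Step\big(\theta,\ \gamma\,\E[p(\tilde x(U))k(U)]/\bar p\big)$. No round is played in this loop.
\STATE Draw independent copies $U^1,U^2$ of $U$, and set $x^i=x(U^i)$.
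\STATE {\it Oracle mode.} The stage is a single round $t$, which is a {\it choice round}. Set $h_t^i=h_t(x^i)$.
\STATE {\it Replay mode.} The stage has $3n$ rounds. For $i=1,2$, set $I_t=i$ and play $x^i$ throughout block $i$. Let $(h^i_t)_t$ be the exact sequence that agrees with the costs observed in that block. The rounds of block 3 are the choice rounds.
\STATE In each choice round let $\pi_t^1=\frac12-\frac{\alpha}{8H}(h_t^1-h_t^2)$ and $\pi_t^2=1-\pi^1_t$. Draw $I_t\sim\pi_t$ and play $x_t=x^{I_t}$.
\STATE Let $\nu_t=1/(2\pi_t^{I_t})$ in choice rounds and $\nu_t=1$ otherwise. Set $\theta\leftarrow\Step(\theta,\xi)$, where
\[
\xi=\gamma\sum_{t\in\text{stage}}\nu_t\Big[\alpha\big(f_t(x_t)-h_t^{3-I_t}\big)+g_t^+(x_t)\Big]k(U^{I_t}).
\]
\STATE Report $Z=\sum_{\text{choice rounds}}(f_t(x_t)-h_t^{I_t})^2$ and $C=\sum_{t\in\text{stage}}g_t^+(x_t)$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
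\caption{Bandit Optimization Algorithm with Prediction}\label{alg:main}
\begin{algorithmic}[1]
\FOR{level $j=0,1,\dots,J=\lceil\log_2T\rceil$}
\FOR{mode $=$ oracle, replay}
\STATE Start an epoch with $\alpha=2^{-j}$ and $\theta=(0,I/d,0)$.
\STATE Run stages, keeping the totals $Z$ and $C$ over the epoch. If $j<J$, end the epoch after the first stage at which $\alpha^2Z\ge B$ or $C\ge48B$. If $j=J$, do not end it.
\ENDFOR
\ENDFOR
\STATE As soon as the next stage does not fit in the horizon, play $0$ in the remaining rounds and stop.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Under Assumption \ref{as}, Algorithm \ref{alg:main} achieves
\[
\E R_T=\cO\Big(d^{3/2}\log(dT)\ \E\sqrt{\min\{E_T,V_T\}}+d^3\log^2(dT)\Big),\qquad
\E C_T=\cO\big(d^3\log^3(dT)\big).
\]
The constants depend only on the forecasting rule $\lambda$.
\end{theorem}

{\bf Discussion}: We describe some consequences, and then the limits of the result.

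{\it Gradient predictions.} In the setting of Theorem \ref{thm:old} with $\X$ a convex body, take $h_t(x)=\ip{\hat c_t}x$, rescaled with the costs and clipped to $[0,1]$. Then $E_T=\cO(T^{1-a})$. For fixed $d$ and $a\le1$, the regret is $\tO(T^{(1-a)/2})$ and the violation is $\cO(\log^3T)$. The learner does not need to know $a$, $c_t$ or the constraints.

{\it No oracle.} For $\lambda=(1)$ we have $V_T\le4\sum_t\norm{f_t-f}_\infty^2$ for every function $f$. This gives a variance bound of the kind in \cite{hazan} for convex costs. In particular, a fixed cost with bounded additive noise of unknown variance $\sigma^2$ has regret $\tO(d^{3/2}\sigma\sqrt T+d^3)$. Next, let $f_t(x)=F(t/T^c,x)$ for some $c>0$, where $F$ has a bounded $n$th derivative in time and $n\ge1/(2c)$. The rule whose residual is the $n$th difference has $V_T=\cO(T^{1-2nc})=\cO(1)$. Thus smooth drift on any polynomial time scale costs only polylogarithmic regret.

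{\it Learning the predictor.} Every term of $E_T$ is observed. Given a finite class $\Pi$ of predictors, we can therefore let $h_t$ be their exponentially weighted average under the square loss. This loss is $\frac12$-exp-concave on $[0,1]$, so $E_T$ exceeds the error of the best member of $\Pi$ by at most $2\log|\Pi|$ \cite[Section 3.3]{cbl}.

{\it Tightness.} For large $d$ and $T\gtrsim d^{10/3}$, take the instances of \cite{rajaraman}, clip their Gaussian noise at $\pm2\sqrt{\log T}$, and rescale the noisy costs to $[0,\sigma]$, where $\sigma\le1$. Clipping alters the run with probability $\cO(1/T)$. With $h_t=0$ and $\lambda=(1)$, both errors are at most $\sigma^2T$, while the minimax regret is $\Omega(d^{4/3}\sigma\sqrt{T/\log T})$. So the square root cannot be improved, and our leading term is optimal up to $d^{1/6}$ and logarithms.

{\it Computation and limits.} No projection is needed. Given $\X$ in the above position, polynomially many matrix operations and gauge evaluations suffice (Appendix D). Unlike Theorem \ref{thm:old}, our bounds depend on the dimension, hold in expectation, and assume an oblivious adversary.

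\section{Main Results}

The analysis rests on a potential function. For a triple $\theta=(\mu,A,s)$ and a point $y\in\mathbb{R}^d$, write
\[
\zeta=A(y-\mu),\qquad z=\zeta-2s,\qquad \omega=\frac r{\sqrt{r^2+\norm z^2}},\qquad u=\omega z+s,
\]
and define
\begin{align*}
\varphi_\theta(y)&=r\sqrt{r^2+\norm z^2}-r^2+\ip sz+\norm s^2-\log|\det A|,\\
S_\theta(\xi;y)&=\ip u{M\zeta+v}+\ip w\zeta-\tr M .
\end{align*}
The function $S_\theta$ is linear in $\xi$, and $\norm u\le9\sqrt d$ for every state and every $y$. The potential is roughly quadratic near $\mu$. Far away it grows linearly, which is all that local samples of a convex function can certify. The parameter $s$ lets it absorb linear functions.

The first lemma says that $S_\theta$ bounds the change of the potential, with a second-order error that is uniform in $y$.

\begin{lemma}\label{lem:step}
Let $\theta$ be a state and $\norm\xi\le1/K_0$. Then $\theta^+=\Step(\theta,\xi)$ is a state. For all $y\in\mathbb{R}^d$ and all directions $\beta$ with $\norm\beta\le\delta$,
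\[
\varphi_{\theta^+}(y)\le\varphi_\theta(y)+S_\theta(\xi+\beta;y)+K_0\norm\xi^2+K_0d^2\delta .
\]
\end{lemma}

The proof is in Appendix A. The second lemma relates $S_\theta$ to the regret against $y$, however far $y$ is from the sampled points.

\begin{lemma}\label{lem:sur}
Let $\theta$ be a state.

(i) If $\ell:\mathbb{R}^d\to\mathbb{R}$ is convex and $4T$-Lipschitz, then for all $y\in\X$,
\[
S_\theta\big(\E[\ell(\tilde x(U))k(U)];y\big)\le\ell(y)-\E\ell(\tilde x(U))+\delta^3(1+\bar p).
\]

(ii) If $\bar p\le2\delta^2$ and $\ell:\X\to[0,1]$ is convex, there is a direction $\beta$ with $\norm\beta\le\delta$ such that for all $y\in\X^\circ$,
\[
S_\theta\big(\E[\ell(x(U))k(U)]+\beta;y\big)\le\ell(y)-\E\ell(x(U))+\delta .
\]
\end{lemma}

The proof is in Appendix B. Combining the lemmas with the gain from the choice rounds gives a bound for one epoch.

\begin{theorem}\label{thm:epoch}
Let Assumption \ref{as} hold and fix $x^*\in\mathcal{K}$. The loop in line 1 of Algorithm \ref{alg:stage} always terminates. For an epoch with weight $\alpha$, let $R$ be the sum of $f_t(x_t)-f_t(x^*)$ over its rounds, let $Z$ and $C$ be its totals, and let $W$ be its number of loop iterations. Conditionally on the history before the epoch,
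\[
\E\big[\alpha R+C/2+W/2-\alpha^2Z\big]\le B .
\]
\end{theorem}

The proof is in Appendix C. We now deduce Theorem \ref{thm:main}.

By \eqref{eq:H1}, all forecasts satisfy $|h_t^i|\le H$. Hence one stage adds at most $4nH^2\le B$ to $Z$ and at most $3n\le B$ to $C$. An epoch of level $j<J$ therefore has $\alpha^2Z\le2B$ and $C\le49B$. At level $J$ we have $\alpha\le1/T$, so $\alpha^2Z\le4H^2\le2B$ as well. Thus every epoch that is started satisfies, conditionally on its past,
\begin{equation}\label{eq:3B}
\E[\alpha R+C/2+W/2]\le3B .
\end{equation}

{\it Violation.} At level $J$ we have $-\alpha R\le\alpha T\le1$, so \eqref{eq:3B} gives $\E C\le6B+2$. The estimate $-R\le T$ is harmless here because $\alpha\le1/T$. There are at most $2J$ other epochs and fewer than $3n$ leftover rounds. Hence
\[
\E C_T\le98JB+6B+2+3n=\cO(d^3L^3).
\]

{\it Regret.} Let $j^*$ be the last level started, and let $C^{(j)}$ be the violation in the stages of level $j$. Divide \eqref{eq:3B} by $\alpha$ and sum over the epochs that are started, of which there are at most two per level. This gives
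\[
\E\sum_{t=1}^T\big(f_t(x_t)-f_t(x^*)\big)\le3n+\E\,\Xi,\qquad \Xi=12B\,2^{j^*}-\sum_{j\le j^*}2^{j-1}C^{(j)} .
\]
We bound $\Xi$ on every run.
\begin{itemize}
\item If $j^*=0$, then $\Xi\le12B$.
\item If $j^*\ge1$ and $C^{(j^*-1)}\ge48B$, then $\Xi\le0$.
\item Otherwise both epochs of level $j^*-1$ ended with $Z\ge4^{j^*-1}B$.
\end{itemize}
In the last case, the oracle epoch has $Z\le E_T$. In a replay stage, the sequence $f_t(x^i)-h_t^i$ vanishes on block $i$. It has the same residuals under the rule $\lambda$ as $f_t(x^i)$, because $h^i$ is exact. Applying \eqref{eq:H2} for $i=1,2$ and summing over the disjoint stages shows that the replay epoch has $Z\le2HV_T$. Therefore $2^{j^*}\le2\sqrt{2H\min\{E_T,V_T\}/B}$.

Since $x^*\in\mathcal{K}$ was arbitrary, the three cases give
\[
\E R_T\le24\sqrt{2HB}\ \E\sqrt{\min\{E_T,V_T\}}+12B+3n .
\]
Substituting $B=\cO(d^3L^2)$ proves Theorem \ref{thm:main}. $\blacksquare$

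\section{Conclusion}

One function value per round is enough to exploit a predictable sequence of convex costs. This holds whether the predictions come from an oracle or from the unobserved past of the sequence. It also holds under unknown long term constraints, whose violation stays polylogarithmic in the horizon. We have not determined whether the terms of order $d^3$ are necessary, or whether the bound in $E_T$ holds with high probability against an adaptive adversary. Learning the rule $\lambda$ from bandit feedback is another open problem.

\section*{Appendix A: Proof of Lemma \ref{lem:step}}

{\it One move.} Let $\norm s\le1$, $\norm\xi\le1/4$ and $\theta'=\Move(\theta,\xi)$. Since $M\zeta+v=Mz+b$,
\begin{equation}\label{eq:S}
S_\theta(\xi;y)=\omega\ip z{Mz+b}+\ip{Ms+w}z+\ip sb+2\ip ws-\tr M .
\end{equation}
By \eqref{eq:move}, the new value of $z$ is $z'=Pz+P^{-1}b$. Hence
\[
\norm{z'}^2=\norm z^2+2\ip z{Mz+b}+\norm{P^{-1}b}^2,\qquad
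\ip{s'}{z'}=\ip{s+Ms+w}z+\ip{P^{-1}s'}b .
\]
The function $q\mapsto r\sqrt{r^2+q}$ is concave, with derivative $\omega/2\le1/2$ at $q=\norm z^2$. Therefore
\begin{align*}
\varphi_{\theta'}(y)-\varphi_\theta(y)-S_\theta(\xi;y)\le{}&\tfrac12\norm{P^{-1}b}^2+\ip{P^{-1}s'-s}b+\big(\norm{s'}^2-\norm s^2-2\ip ws\big)\\
&+\big(\tr M-\tfrac12\log\det(I+2M)\big).
\end{align*}
The right side does not depend on $y$. The eigenvalues of $2M$ lie in $[-\frac12,\frac12]$, so $P^{-1}=I-M+\cO(\norm M^2)$ in operator norm. It follows that $s'=s+w+\cO(\norm\xi^2)$. Also $\norm b\le3\norm\xi$, so the first three terms are $\cO(\norm\xi^2)$. The last term is at most $2\norm M^2$, because $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$. Thus there is an absolute constant $K\ge1$ with
\begin{equation}\label{eq:one}
\varphi_{\theta'}\le\varphi_\theta+S_\theta(\xi;\cdot)+K\norm\xi^2,\qquad \norm{s'-s-w}\le K\norm\xi^2 .
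\end{equation}
We fix $\varepsilon=1/(16K)$ and $K_0=1000K$.

{\it The first move of $\Step$.} By \eqref{eq:small}, $\norm\iota=10d\delta\le\varepsilon/8$. So $\norm{\xi+\iota}\le\varepsilon/4$, and by \eqref{eq:one} the new $s$ has norm at most $(1+\varepsilon)/2$.

At the original state, $\norm u\le9\sqrt d$ gives $|S_\theta(\beta;y)|\le10\sqrt d\,\delta(\norm\zeta+1)$. Since $\omega\norm z^2\ge r\norm z-r^2$, we also have
\[
\ip u\zeta=\omega\norm z^2+\ip sz+2\ip us\ge(r-\tfrac12)\norm z-73d\ge\norm\zeta-74d .
\]
Hence
\[
S_\theta(\iota;y)=10\sqrt d\,\delta\,(d-\ip u\zeta)\le S_\theta(\beta;y)+760d^{3/2}\delta .
\]
Together with \eqref{eq:one} and $\norm{\xi+\iota}^2\le2\norm\xi^2+200d^2\delta^2$, this proves the claimed inequality after the first move.

{\it The second move.} Suppose that now $\sigma=\norm s\in(\frac12,\frac{1+\varepsilon}2]$. We show that the second move restores $\norm s\le\frac12$ and does not increase the potential anywhere. The direction \eqref{eq:corr} has $b=e$, $M^\circ s+w=-e$ and $\norm{\xi^\circ}\le2$. With $z_e=\ip ze$, formula \eqref{eq:S} at the current triple gives
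\[
S(\xi^\circ;y)=-\frac\omega{16}\Big(z_e^2+\frac{\norm z^2}d\Big)-(1-\omega)z_e-\sigma+\frac{\sigma^2}8\Big(1+\frac1d\Big)+\frac18 .
\]
Since $1-\omega\le\omega\norm z/r$ and $r=8\sqrt d$,
\[
(1-\omega)|z_e|\le\frac{\omega\norm z\,|z_e|}{8\sqrt d}\le\frac\omega{16}\Big(z_e^2+\frac{\norm z^2}d\Big).
\]
So $S(\xi^\circ;y)\le-\sigma+\sigma^2/4+1/8\le-5/16$. By \eqref{eq:one}, the move along $\varepsilon\xi^\circ$ changes the potential by at most $-5\varepsilon/16+4K\varepsilon^2<0$.

The last component of $\xi^\circ$ is $-ce$ with $c\in[\frac78,1]$. So the final $s$ has norm at most $\sigma-7\varepsilon/8+4K\varepsilon^2\le\sigma-\varepsilon/2\le\frac12$. $\blacksquare$

\section*{Appendix B: Proof of Lemma \ref{lem:sur}}

{\it Size of the proposals.} By the symmetry of $U$, we have $\E\norm{\tilde x(U)}\ge\norm\mu$ and $\E\norm{\tilde x(U)}\ge\E\norm{A^{-1}U}$. A coordinate of a uniform unit vector has mean absolute value at least $1/d$, so $\E\norm{A^{-1}U}\ge\rho\norm{A^{-1}}_{\rm op}/(2d)$. Also $\norm x\le d\norm x_\X\le d(1+p(x))$. Thus, for every value of $U$,
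\begin{equation}\label{eq:radius}
\norm{\tilde x(U)}\le\norm\mu+\rho\norm{A^{-1}}_{\rm op}\le3d^2(1+\bar p).
\end{equation}

{\it Part (i).} Let $F(U)=\ell(\mu+A^{-1}U)$, so that $F(\zeta)=\ell(y)$. Write $\Eb$ and $\Es$ for averages over the ball and the sphere of radius $\rho$. For a Lipschitz function $G$ on the ball, the divergence theorem gives $\Eb\,\partial_jG=(d/\rho^2)\Es[GU_j]$. Applying it to $U_iF$, $U_iU_jF$ and $F$ gives
\begin{align*}
M&:=2\Eb[U\nabla F^\top]=(2d/\rho^2)\Es[FUU^\top]-2\Eb[F]\,I,\\
v&:=2\Eb\big[U(F-\ip{\nabla F}U)\big]=2(d+2)\Eb[FU]-2d\,\Es[FU],\\
w&:=\Eb\nabla F=(d/\rho^2)\Es[FU].
\end{align*}
So $\xi:=(M,v,w)$ equals $\E[F(U)k(U)]$. Taking traces and using convexity,
\[
d(\Es F-\Eb F)=\tfrac12\tr M=\Eb\ip{\nabla F}U\ge\Eb F-F(0)\ge0 .
\]
Consequently
\begin{equation}\label{eq:trace}
\Eb F+\tfrac12\tr M\ge\tfrac12(\Eb F+\Es F)=\E F(U).
\end{equation}

Consider the gap $\Gamma(U)=F(\zeta)-F(U)-\ip{\nabla F(U)}{\zeta-U}$ between $F$ and its tangent plane. Expanding, and using $\Eb U=0$, we obtain the identity
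\begin{equation}\label{eq:gap}
\Eb\big[(1+2\ip uU)\,\Gamma(U)\big]=F(\zeta)-\Eb F-\tfrac12\tr M-S_\theta(\xi;y).
\end{equation}
By convexity and \eqref{eq:radius},
\[
0\le\Gamma(U)\le8T\norm{y-\tilde x(U)}\le32Td^2(1+\bar p).
\]
The weight $1+2\ip uU$ is at least $-\sqrt d$, and it is rarely negative. Indeed, a cap of the unit sphere cut off at distance $c$ from the origin has measure at most $e^{-dc^2/2}$ \cite[Lemma 2.2]{ball}, and the same bound follows for the unit ball. With $c=1/(18\sqrt d\,\rho)$, the weight is negative with probability at most $\exp(-1/(648\rho^2))\le e^{-24L}=\delta^4$.

By \eqref{eq:small}, the left side of \eqref{eq:gap} is therefore at least $-32Td^{5/2}\delta^4(1+\bar p)\ge-\delta^3(1+\bar p)$. Combining this with \eqref{eq:trace} proves (i).

{\it Part (ii).} Since $\X^\circ+\mathbb{B}/(4T)\subseteq\X$, the subgradients of $\ell$ on $\X^\circ$ have norm at most $4T$. The supremum $\tilde\ell$ of the corresponding tangent planes is convex and $4T$-Lipschitz on $\mathbb{R}^d$, and it equals $\ell$ on $\X^\circ$.

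Let $\Delta=\tilde\ell(\tilde x(U))-\ell(x(U))$. It vanishes unless $p(\tilde x(U))>1$, which has probability at most $2\delta^2$ by Markov's inequality. In that case $x(U)=0$, and \eqref{eq:radius} gives $|\Delta|\le4T\norm{\tilde x(U)}\le24Td^2$. Hence $\E|\Delta|\le48Td^2\delta^2\le\delta/\kappa$.

Take $\beta=\E[\Delta\,k(U)]$, so that $\norm\beta\le\delta$, and apply (i) to $\tilde\ell$. The total error is at most $\delta/\kappa+2\delta^3\le\delta$. $\blacksquare$

\section*{Appendix C: Proof of Theorem \ref{thm:epoch}}

{\it Range of the potential.} Let $Y=(1-\frac1T)x^*+\frac1{2T}\mathbb{B}$. By convexity, every $y\in Y$ satisfies
\begin{equation}\label{eq:Y}
p(y)=0,\qquad f_t(y)\le f_t(x^*)+1/T,\qquad g_t^+(y)\le1/T .
\end{equation}
Let $\Phi(\theta)$ be the average of $\varphi_\theta$ over $Y$. For any state, a change of variables gives
\[
\int e^{-\varphi_\theta(y)}\,dy\le e^{r^2}\int e^{-r\norm z/2}\,dz\le e^{64d}\int e^{-4\sum_i|z_i|}\,dz\le e^{64d}.
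\]
The ball $Y$ contains a cube of side $1/(T\sqrt d)$. So Jensen's inequality gives
\[
\Phi(\theta)\ge\log\operatorname{vol}(Y)-64d\ge-65dL .
\]
The initial state has $\Phi\le\frac12+d\log d\le2dL$. Thus $\Phi$ never falls more than $67dL$ below its initial value.

{\it The loop.} Suppose that $\bar p>\delta^2$, and let $\xi$ be the direction in line 1. Then $\norm\xi\le\gamma\kappa$. Lemma \ref{lem:sur}(i) with $\ell=p$ gives $S_\theta(\xi;y)\le-\gamma(1-2\delta)$ on $Y$. For use in Appendix D, we allow a step along any direction within distance $\delta$ of $\xi$. Such a direction has norm at most $2\gamma\kappa\le1/K_0$. By Lemma \ref{lem:step} and \eqref{eq:small}, the step changes $\Phi$ by at most
\begin{equation}\label{eq:loop}
-\gamma(1-2\delta)+4K_0\gamma^2\kappa^2+K_0d^2\delta\le-\gamma/2 .
\end{equation}
Since $\Phi$ is bounded below, the loop terminates. From now on we use only that $\bar p\le2\delta^2$ when it does.

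{\it One stage.} Condition on everything before $U^1,U^2$ are drawn, including $h_t$ in oracle mode. Until \eqref{eq:stage}, the symbols $R,Z,C$ and the sums over $t$ refer to this stage. Put
\[
\bar f_t=\E f_t(x(U)),\qquad \bar g_t=\E g_t^+(x(U)),\qquad D_t=h_t^1-h_t^2,\qquad e_t^i=f_t(x^i)-h_t^i,\qquad Q=\sum_{\text{choice rounds}}D_t^2 .
\]
Since $|h_t^i|\le H$, we have $\pi_t^i\in[\frac14,\frac34]$ and $Q,Z\le4nH^2$. Also $C\le3n$.

First we compute the mean of $\xi$. The forecast $h_t^{3-i}$ is a function of $U^{3-i}$ alone; in replay mode this uses Assumption \ref{as}(iii). Hence $\E[h_t^{3-i}k(U^i)]=0$. In a choice round, the weight $\nu_t$ turns the average over $I_t$ into the uniform average over the two candidates. Therefore
\begin{equation}\label{eq:mean}
\E\xi=\gamma\sum_t\E\big[(\alpha f_t+g_t^+)(x(U))\,k(U)\big].
\end{equation}

Next we bound its size. In a choice round, $|f_t(x_t)-h_t^{3-I_t}|\le|D_t|+|e_t^{I_t}|\le\sqrt Q+\sqrt Z$. In any other round this quantity equals $|D_t|$. The sequence $D$ is then exact, so $|D_t|\le H\sqrt Q$ by \eqref{eq:H1}. As $\nu_t\le2$,
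\[
\norm\xi\le2\gamma\kappa\big(3n\alpha(H\sqrt Q+\sqrt Z)+C\big).
\]
Squaring, and using $C^2\le3nC$ and the value of $K_1$, we get
\begin{equation}\label{eq:size}
K_0\norm\xi^2\le108K_0n^2H^2\gamma^2\kappa^2(\alpha^2Q+\alpha^2Z+C)=\frac\gamma{16H}(\alpha^2Q+\alpha^2Z+C).
\end{equation}
The right side is at most $\gamma nH\le1/K_0$. So $\norm\xi\le1/K_0$, as Lemma \ref{lem:step} requires.

Now we compute the gain from favoring the better forecast. In a choice round,
\[
\E f_t(x_t)=\bar f_t-\frac\alpha{8H}\E\big[D_t(D_t+e_t^1-e_t^2)\big].
\]
Here $D_t(D_t+e_t^1-e_t^2)\ge\frac12D_t^2-(e_t^1)^2-(e_t^2)^2$. Since $\pi_t^i\ge\frac14$, we have $\E[(e_t^1)^2+(e_t^2)^2]\le4\E(e_t^{I_t})^2$. Since $\pi_t^i\le\frac34$, we have $\E g_t^+(x_t)\le\frac32\bar g_t$. In the other rounds, $\E f_t(x_t)=\bar f_t$ and $\E g_t^+(x_t)=\bar g_t$. Summing over the stage,
\begin{equation}\label{eq:gain}
\sum_t\big(\bar f_t-f_t(x^*)\big)\ge\E\Big[R+\frac{\alpha Q}{16H}-\frac{\alpha Z}2\Big],\qquad \sum_t\bar g_t\ge\frac23\E C .
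\end{equation}

Apply Lemma \ref{lem:sur}(ii) to each $f_t$ and each $g_t^+$ of the stage, and add the resulting directions $\beta$ with the weights $\gamma\alpha$ and $\gamma$. The sum has norm at most $6n\gamma\delta\le\delta$, so we may use it in Lemma \ref{lem:step}. Take expectations, use \eqref{eq:mean} and the linearity of $S_\theta$, and average over $Y$ using \eqref{eq:Y}. This gives
\[
\E\Phi(\theta^+)-\Phi(\theta)\le-\gamma\alpha\sum_t\big(\bar f_t-f_t(x^*)\big)-\gamma\sum_t\bar g_t+K_0\E\norm\xi^2+6n\gamma\Big(\frac1T+\delta\Big)+K_0d^2\delta .
\]
By \eqref{eq:small}, the last two terms sum to at most $(12n+1)\gamma/T\le1/T$. Substitute \eqref{eq:size} and \eqref{eq:gain}. The terms in $Q$ cancel, and we are left with
\begin{equation}\label{eq:stage}
\E\Phi(\theta^+)-\Phi(\theta)\le-\gamma\,\E\big[\alpha R+C/2-\alpha^2Z\big]+1/T .
\end{equation}

{\it Summing over the epoch.} An epoch has at most $T$ stages, and whether a stage is run is determined before it starts. The potential is bounded below and its conditional drift is bounded above, so it is integrable. We may therefore add \eqref{eq:loop} and \eqref{eq:stage} over the epoch. For the totals of the epoch this gives
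\[
\gamma\,\E\big[\alpha R+C/2+W/2-\alpha^2Z\big]\le67dL+1\le\gamma B .\qquad\blacksquare
\]

\section*{Appendix D: Implementation}

The only operations that are not explicit are the two expectations in line 1 of Algorithm \ref{alg:stage}. They involve the known function $p$ and use no feedback. Appendix C allows the loop to stop whenever $\bar p\le2\delta^2$, to continue whenever $\bar p>\delta^2$, and to use a direction with error at most $\delta$.

By \eqref{eq:radius}, $0\le p(\tilde x(U))\le12Td^2(1+\bar p)$. Hoeffding's inequality, applied to each coordinate, shows that $N^{\cO(1)}$ samples estimate both expectations within $\delta^4(1+\bar p)$, except with probability $e^{-N}$. We compare the estimate of $\bar p$ with $\frac32\delta^2$, and we use the ratio of the two estimates in the direction. If the loop continues, this ratio has error at most $4(1+\kappa)\delta^2\le\delta$. So accurate estimates meet all three tolerances.

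Consider the ideal run in which every inaccurate estimate is replaced by the exact value. Theorem \ref{thm:main} applies to it. By \eqref{eq:3B}, its expected number of loop iterations is at most $\overline W=(2J+1)(6B+2T)$. In the actual run, we play $0$ for the rest of the horizon once the number of iterations exceeds $T\overline W$. By Markov's inequality and a union bound, the two runs differ with probability $\cO(1/T)$. This adds $\cO(1)$ to each bound of Theorem \ref{thm:main}. The actual run uses $(dT)^{\cO(1)}$ random samples, matrix operations and gauge evaluations.

\end{document}
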